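# On the Sharpness of Diameter Bounds for GNNs: The Constant for Deep GINs is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural stability bound is useful only if it improves on the diameter of the set of outputs that a network produces over all graphs. For Graph Isomorphism Networks (GINs), this diameter has been estimated by the triangle inequality, as twice the standard bound Λ on the output norm. We determine its worst case at large depth. For every maximum degree $d\ge2$, it is asymptotic to $\frac32\Lambda$. The constant becomes $\sqrt2$ for nonnegative input features and $1$ for linear networks. We also determine how much any stability bound can gain over this diameter. At even depth $L$, for perturbations of operator norm at most $\delta\ge4$, the best margin decays as $1/\log(\delta L/d)$, up to a doubly logarithmic factor.

## 1 Introduction and Motivation

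Gany, Landrier, Cautis, Lakshmanan and Maniu [1] propose to judge a stability bound against the *representation diameter*, the largest distance between the outputs of one network on two admissible graphs. For GINs [2], they bound this diameter by $2\Lambda$ and find exactly when their stability bound is smaller. We ask whether the benchmark itself is right: how far apart can two graphs drive the same GIN?

Reaching $2\Lambda$ would require both runs to keep their full norm and to end at opposite points. We show that deep GINs cannot do this, although they can do strictly more than linear filters. The exact constant is $3/2$. The upper bound comes from a potential that compares the two runs and that no shared MLP can increase. The lower bound comes from two unions of cycles on which a network decorrelates its runs, one time scale after another, while losing almost no norm.

Perturbative bounds such as those of [1, 3] accumulate one error per layer, and so eventually exceed the trivial bound. The closest non-perturbative results bound the drift by transport distances between computation trees [4] or random walks [5]. Our potential can be read as a quadratic cost for two independent walks, and its behavior under contractions extends the classical monotonicity of Dirichlet energies, used for GNNs in [6]. We also use Strang's bound on Jordan products [7], a discrete form of the smoothing estimate for gradient flows [8], and the recent universality of norm-constrained MLPs [9, 10]. To our knowledge, neither the optimal diameter nor the rate at which it is approached has been determined before.

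## 2 Preliminaries on Graph Neural Networks

**Graphs.** Fix an integer $d\ge2$ and a real $\epsilon>-1$, and put $q=1+\epsilon+d$. A graph is *admissible* if it is finite, simple and undirected, with maximum degree at most $d$. To its adjacency matrix $S$ we associate
$$P=\big((1+\epsilon)I+S\big)/q .$$
This matrix is symmetric and nonnegative, with row sums at most one. Its spectrum lies in $[-\mu,1]$, where $\mu=\max\{0,(d-1-\epsilon)/q\}<1$.

**Definition 2.1 (GIN).** An $L$-layer GIN computes $\Phi(S,X)=X^{(L)}$ from $X^{(0)}=X$ by
$$X^{(\ell+1)}=\mathrm{MLP}_\ell\big(qPX^{(\ell)}\big).$$
As in [1], each MLP acts on rows and alternates bias-free linear maps with elementwise 1-Lipschitz activations that vanish at zero. We write $\lambda_\ell$ for the product of the operator norms of its linear maps.

## 3 Diameter of GINs – The main theorems

This section states the results. Appendix A proves the upper bounds and Appendix B the lower bounds.

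**Setting.** Let $S,\widehat S$ be admissible graphs on one vertex set. Put $\Lambda=\|X\|_F\prod_{\ell<L}(\lambda_\ell q)$, assumed positive, and define the *relative drift*
$$D=\|\Phi(S,X)-\Phi(\widehat S,X)\|_F\,/\,\Lambda .$$
Let $D_L(\delta)$ be the supremum of $D$ over all vertex sets, features, $L$-layer GINs and admissible pairs with $\|S-\widehat S\|_{op}\le\delta$. This is the best possible stability constant. Since every pair satisfies $\|S-\widehat S\|_{op}\le2d$, the best possible diameter constant is $D_L:=D_L(2d)$.

**Informativeness.** With $x=\delta L/q$, the two bounds of [1] read $D_L(\delta)\le x$ and $D_L\le2$. The resulting criterion for informativeness is $x<2$.

### 3.1 The optimal diameter

For even $L$, let $h_L=2\big(1+\frac13+\dots+\frac1{L-1}\big)\le2+\ln L$.

**Theorem 1 (Reduction to linear diffusion).** Let $\varrho=\langle P^LX,\widehat P^LX\rangle_F/\|X\|_F^2$. Every $L$-layer GIN satisfies $D^2\le2-2\varrho$. If $L$ is even, then
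$$D^2\le\frac{h_L}{1+h_L}\,(2-2\varrho).$$

The number $\varrho$ is computed from the graphs and the features alone. Minimizing it gives the upper bounds in the first two parts of our main result.

**Theorem 2 (Representation diameter).** For every $d\ge2$ and $\epsilon>-1$, the following hold.

1. $\lim_{L\to\infty}D_L=3/2$. Moreover,
$$D_L\le\frac32\sqrt{\frac{h_L}{1+h_L}}\quad(L\text{ even}),\qquad D_L\le\frac{3+\mu^L}2\quad(L\text{ odd}).$$
2. If the supremum is restricted to entrywise nonnegative $X$, the limit is $\sqrt2$. For such $X$, we have $D\le\sqrt2$ at every depth and $D\le\sqrt{2h_L/(1+h_L)}$ at even depth.
3. If the supremum is restricted to linear MLPs, the limit is $1$.

Part 2 places no sign condition on weights, hidden representations or outputs.

Parity matters in part 1. Let $S$ consist of two cliques of size $d+1$, let $\widehat S$ be a $d$-regular bipartite graph between them, and let $X=\pm1$ on the two sides. For odd $L$ and $d>1+\epsilon$, identity MLPs give $D=1+\mu^L$, which tends to $2$ as $d\to\infty$. At even depth, no degree allows more than $3/2$.

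### 3.2 The optimal stability bound

**Theorem 3 (Logarithmic saturation).** Let $x=\delta L/q$. If $L$ is even and $x\ge1$, then
$$D_L(\delta)\le\frac32-\frac1{6(4+\ln x)} .$$
Conversely, there are absolute constants $C,x_0$ such that, for every $L$, if $4\le\delta\le2d$ and $x\ge x_0$, then
$$D_L(\delta)\ge\frac32-C\,\frac{\ln\ln x}{\ln x}.$$
The lower bound holds with two $d$-regular graphs.

Solving for $x$, and using $D_L(\delta)\le x$ when $x<1$, gives the following.

**Corollary 3.1 (Limits of informativeness).** Let $L$ be even, $4\le\delta\le2d$ and $0<\gamma\le1/24$. The guarantee $D_L(\delta)\le\frac32-\gamma$ is true if $\ln x\le\frac1{6\gamma}-4$. It is false if $\ln x\ge C'\gamma^{-1}\ln(1/\gamma)$, where $C'$ is an absolute constant.

The linear bound $x$ thus stops improving on the depth-independent diameter at $x=3/2$. The best bound keeps a margin $\gamma$ much longer, until $x=\exp(\gamma^{-1+o(1)})$.

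## 4 The Benchmarks Revisited

We apply Theorem 2(2) to the average perturbation norms reported in [1, Table 1]. No new experiments are involved. The standard features of Cora and MUTAG are nonnegative. On Cora, $x\le0.62$ in every reported case, so no verdict changes. Table 1 gives the comparison on MUTAG, where $q=4$.

| Perturbation | $\delta$ | $x$ at $L=2$ | $x$ at $L=4$ |
|---|---|---|---|
| random 10% | 1.27 | 0.64 | **1.27** |
| PR-BCD 10% | 1.41 | 0.71 | **1.41** |
| $k$-core 10% | 1.55 | 0.78 | **1.55** |
| betweenness 10% | 1.66 | 0.83 | **1.66** |
| betweenness 50% | 2.44 | **1.22** | **2.44** |
| diameter bound of Theorem 2(2) | | 1.155 | 1.206 |

*Table 1. Bold entries exceed our perturbation-independent bound.*

Nine of these ten cases are informative against the constant $2$. Four remain so against Theorem 2, and none at depth four.

## 5 Conclusion and Future Work

The worst-case representation diameter of deep GINs is three quarters of the triangle-inequality estimate. Large perturbations approach it only at a logarithmic rate.

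A factor $\ln\ln x$ remains between the two margins in Theorem 3. Our extremal graphs and networks are also very large, so fixed widths or a fixed activation may allow smaller constants. For instance, a bias-free ReLU in the last MLP already forces $D\le\sqrt2$ by nonnegativity, and we do not determine the optimum for bias-free ReLU networks.

## Appendix A. Upper bounds

**Normalization.** A *contraction* is a 1-Lipschitz map between Euclidean spaces that fixes the origin. It acts on matrices row by row. In this appendix, unmarked matrix norms and inner products are Frobenius.

Divide the layer-$t$ representations on the two graphs by $\Lambda_t=\|X\|_F\prod_{\ell<t}(\lambda_\ell q)$, and call the results $U_t,V_t$. Then
$$U_0=V_0,\qquad\|U_0\|=1,\qquad U_{t+1}=f_t(PU_t),\qquad V_{t+1}=f_t(\widehat PV_t),\tag{1}$$
where $f_t(y)=\mathrm{MLP}_t(q\Lambda_ty)/\Lambda_{t+1}$ is a contraction. Put $\Delta_t=\|U_t-V_t\|$, so that $D=\Delta_L$. The squared norm lost to aggregation is recorded by
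$$E_t=\|U_t\|^2-\|PU_t\|^2,\quad\widehat E_t=\|V_t\|^2-\|\widehat PV_t\|^2,\quad\eta_t=E_t+\widehat E_t,\quad\eta=\sum_{t<L}\eta_t .$$
All of these quantities are nonnegative.

### A.1 Preliminary lemmas

**Lemma 4 (A monotone form).** Let $Q$ be a nonnegative matrix with row sums $r_i\le1$ and column sums $c_j\le1$. Define
$$\mathcal E_Q(U,V)=\|U\|^2+\|V\|^2-2\langle U,QV\rangle .$$
Then $\mathcal E_Q(f(U),f(V))\le\mathcal E_Q(U,V)$ for every contraction $f$.

*Proof.* Expanding the squares gives
$$\mathcal E_Q(U,V)=\sum_{i,j}Q_{ij}|U_i-V_j|^2+\sum_i(1-r_i)|U_i|^2+\sum_j(1-c_j)|V_j|^2 .$$
A contraction increases none of these terms. ∎

**Lemma 5 (Lost norm limits drift).** $\Delta_L^2+\eta\le2-2\varrho$.

*Proof.* The matrices $Q_t=P^{L-t}\widehat P^{L-t}$ satisfy the hypothesis of Lemma 4, and $PQ_{t+1}\widehat P=Q_t$. With $\Psi_t=\mathcal E_{Q_t}(U_t,V_t)$, we obtain
$$\Psi_{t+1}\le\mathcal E_{Q_{t+1}}(PU_t,\widehat PV_t)=\Psi_t-\eta_t .$$
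Sum over $t$, noting that $\Psi_0=2-2\varrho$ and $\Psi_L=\Delta_L^2$. ∎

**Lemma 6 (Drift requires lost norm).** For even integers $0\le s<L$,
$$\Delta_L\le\Delta_s+\sqrt{h_{s,L}\,\eta},\qquad h_{s,L}:=\sum_{t=s,s+2,\dots,L-2}\frac2{t+1}\le2+\ln\frac L{s+1}.$$

*Proof.* The form $\mathcal E_P$ is symmetric in its arguments, and
$$\mathcal E_P(U,W)=\|U\|^2-\|PU\|^2+\|W-PU\|^2 .$$
Lemma 4 therefore gives
$$E_t=\mathcal E_P(PU_t,U_t)\ge\mathcal E_P(U_{t+1},f_t(U_t))=E_{t+1}+\|f_t(U_t)-PU_{t+1}\|^2 .$$
The same holds for the second run. In particular, $\eta_t$ is nonincreasing, and
$$\begin{aligned}\Delta_{t+2}&\le\|PU_{t+1}-\widehat PV_{t+1}\|\\&\le\|f_t(U_t)-f_t(V_t)\|+\sqrt{E_t-E_{t+1}}+\sqrt{\widehat E_t-\widehat E_{t+1}}\\&\le\Delta_t+\sqrt{2(\eta_t-\eta_{t+1})}.\end{aligned}$$
Sum over $t=s,s+2,\dots,L-2$ and apply Cauchy–Schwarz with weights $t+1$. The first claim follows because
$$\sum_{t=0}^{L-2}(t+1)(\eta_t-\eta_{t+1})=\sum_{t=0}^{L-2}\eta_t-(L-1)\eta_{L-1}\le\eta .$$
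The first term of $h_{s,L}$ is at most $2$, and each later term is at most $\int_{t-1}^{t+1}dy/y$. ∎

**Lemma 7 (Two symmetric filters, cf. [7]).** If $P^L$ and $\widehat P^L$ have spectra in $[-\nu,1]$, then $2-2\varrho\le(3+\nu)^2/4$.

*Proof.* Put $c=(1-\nu)/2$, and write $P^LU_0=cU_0+Y$ and $\widehat P^LU_0=cU_0+\widehat Y$. Both $\|Y\|$ and $\|\widehat Y\|$ are at most $(1+\nu)/2$. Hence
$$2\varrho=\|cU_0+Y+\widehat Y\|^2+c^2-\|Y\|^2-\|\widehat Y\|^2\ge-\frac{1+6\nu+\nu^2}4 .\qquad∎$$

### A.2 Proofs of the upper bounds

*Proof of Theorem 1.* The first inequality follows from Lemma 5. For even $L$, Lemma 6 with $s=0$ gives $\eta\ge\Delta_L^2/h_L$. Substituting this in Lemma 5 gives the second. ∎

*Upper bounds in Theorem 2.* For part 1, combine Theorem 1 with Lemma 7, taking $\nu=0$ for even $L$ and $\nu=\mu^L$ for odd $L$. For part 2, nonnegativity of $X$, $P$ and $\widehat P$ gives $\varrho\ge0$. For part 3, linear row-wise maps commute with aggregation, so $D\le\|P^L-\widehat P^L\|_{op}\le1+\mu^L$. ∎

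*Upper bound in Theorem 3.* Since $\|U_t\|\le1$, we have $\Delta_{t+1}\le\Delta_t+\delta/q$, as in [1]. Let $s$ be the largest even integer with $s\le L/(2x)$. Then $\Delta_s\le\frac12$ and $s+1\ge(s+2)/2>L/(4x)$. With $H=4+\ln x$, Lemmas 5–7 give
$$\Delta_L\le\tfrac12+\sqrt{H\eta},\qquad\Delta_L^2+\eta\le\tfrac94 .$$
If $\Delta_L\le\frac54$, the claim holds because $H\ge4$. Otherwise $\eta\ge9/(16H)$, and
$$\Delta_L\le\frac32-\frac\eta3\le\frac32-\frac3{16H}\le\frac32-\frac1{6H}.\qquad∎$$

## Appendix B. Lower bounds

By Lemma 5, an extremal network must change the inner product of its two runs while losing almost no norm. We achieve this by storing a feature with a small amplitude in one run and a large amplitude in the other. The inner product depends on the product of the amplitudes, but averaging the small copy costs little norm. The large amplitude is then reused at the next time scale.

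### B.1 Realizing contractions

**Lemma 8.** Every contraction can be approximated uniformly on any ball about the origin by MLPs as in Definition 2.1 with $\lambda\le1$.

*Proof.* We use [9, Corollary 4.1]: on a compact set, every 1-Lipschitz map between Euclidean spaces is a uniform limit of networks that alternate affine maps of spectral norm at most one with the coordinatewise absolute value.

Take such an approximant $g$. After slightly perturbing its biases, every neuron has a nonzero pre-activation $b$ at input $0$. Subtract from every neuron its value at input $0$. The result is a bias-free network computing $g-g(0)$, with activations $\rho_b(t)=|t+b|-|b|$. Here $g(0)$ is small, since the target fixes $0$.

To use only one activation per layer, process the neurons one at a time. While $\rho_b$ acts on one coordinate, carry each other coordinate $t$ as $M$ copies of $t/\sqrt M$. For large $M$ these copies lie in $[-|b|,|b|]$, where $\rho_b$ is multiplication by the sign of $b$. The linear maps that spread and recover the coordinates have norm one. ∎

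We may therefore use arbitrary contractions in the recursion (1). Indeed, let $\tilde f_t$ approximate $f_t$ and take $\mathrm{MLP}_t(y)=\tilde f_t(y/q)$. Then $\Lambda\le\|X\|_F$, and the outputs converge as the finitely many approximations improve.

A *state* $[U;V]$ is a pair of functions from the vertex set to one Euclidean space. Direct sums of states are taken by concatenating features. Write
$$\kappa(U,V)(z,z')=\langle U(z),V(z')\rangle,\qquad\kappa_U=\kappa(U,U).$$
These kernels add under direct sums. Inequalities between kernels are entrywise.

**Lemma 9.** Suppose that $\kappa(U',V')=\kappa(U,V)$, and that $\kappa_{U'}\ge\kappa_U$ and $\kappa_{V'}\ge\kappa_V$ with equality on the diagonal. Then one contraction maps $[U;V]$ to $[U';V']$.

*Proof.* The assignment $0\mapsto0$, $U(z)\mapsto U'(z)$, $V(z)\mapsto V'(z)$ preserves norms and decreases no inner product. It is therefore well defined and 1-Lipschitz. By Kirszbraun's theorem [11], it has a 1-Lipschitz extension to the whole space. ∎

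### B.2 The graphs and the features

**Graphs.** Fix an integer $K\ge2$, and put $m=K^8$ and $n=m^{2K+1}$. The vertices are the triples
$$z=(a,i,w),\qquad a\in\mathbb F_2^n,\quad0\le i<n,\quad0\le w<m .$$
Write $b=a+e_i$. As in the cube-connected cycles [12], we attach cycles to the points of a hypercube.

- The graph $G$ has one cycle of length $n$ for each $(a,w)$, ordered by $i$.
- The graph $\widehat G$ has one cycle of length $nm$ for each value of $b$, ordered by $im+w$.

Given $4\le\delta\le2d$, put $r=\lfloor\delta/4\rfloor$ and $\theta=r/q\le\frac12$. With $J$ denoting all-ones matrices, set
$$S=A_G\otimes J_r\otimes I+I\otimes I\otimes(J_{d-2r+1}-I),$$
and define $\widehat S$ from $\widehat G$ in the same way. Both graphs are simple and $d$-regular, and $\|S-\widehat S\|_{op}\le4r\le\delta$.

We use only features that depend on $z$ alone. On these, $P$ acts as $I-\theta(2I-A_G)$, and $\widehat P$ acts likewise with $\widehat G$. From now on $\|\cdot\|$ is the root mean square over vertices, which leaves ratios of norms unchanged.

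**Features.** For $1\le k\le K+1$, split $\{0,\dots,n-1\}$ into consecutive *$k$-blocks* of length $m^{2k-1}$. Let $\pi_k(a)$ list the parities of $a$ on these blocks, and put
$$\phi_k(a)=\bigotimes_{k\text{-blocks }B}\Big(\tfrac{\sqrt3}2,\ \tfrac12(-1)^{\pi_k(a)_B}\Big).$$
Then $\langle\phi_k(a),\phi_k(a')\rangle=2^{-|\pi_k(a+a')|}$, where the exponent is a Hamming weight. Define
$$\alpha_k(z)=\phi_k(a),\quad\beta_k(z)=\phi_k(b),\quad\xi_k=\alpha_k-\beta_k,\quad\omega_k=(\alpha_k\oplus\beta_k)/\sqrt2 .$$
Since $\langle\alpha_k(z),\beta_k(z)\rangle=\frac12$, all four take unit values. Finally, let $\sigma(z)$ be the one-hot encoding of $(a,w)$, and $\tau(z)$ that of $(a,i)$.

**Lemma 10 (Order of the kernels).** The kernels $\kappa_{\alpha_k}$, $\kappa_{\beta_k}$ and $\kappa_{\omega_k}$ are nondecreasing in $k$, and each is at least $\kappa_{\xi_k}$. Moreover,
$$\kappa_\sigma\le\kappa_{\alpha_1},\qquad\kappa_\tau\le\kappa_{\omega_1},\qquad4\kappa_{\omega_k}=\kappa_{\xi_k}+\kappa_{\alpha_k+\beta_k}.$$

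*Proof.* Merging blocks cannot increase the number of odd parities. This gives monotonicity.

The vector $\xi_k(z)$ is obtained from $\alpha_k(z)$ by replacing the factor $(\frac{\sqrt3}2,\pm\frac12)$ at the block containing $i$ with $(0,\pm1)$. We compare $\kappa_{\xi_k}(z,z')$ with $\kappa_{\alpha_k}(z,z')$ factor by factor.

- If $i,i'$ lie in different blocks, two factors belonging to $\{\frac12,1\}$ are replaced by numbers of absolute value $\frac12$.
- If they lie in the same block, either a factor $1$ is unchanged or a factor $\frac12$ becomes $-1$.

All other factors are positive and unchanged, so $\kappa_{\xi_k}\le\kappa_{\alpha_k}$. Exchanging $a$ and $b$ gives $\kappa_{\xi_k}\le\kappa_{\beta_k}$, and averaging gives the claim for $\omega_k$.

The kernels $\kappa_\sigma,\kappa_\tau$ take values in $\{0,1\}$. The first equals one only if $a=a'$, and the second only if $a=a'$ and $b=b'$. This proves the two displayed inequalities. The identity follows by expansion. ∎

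### B.3 Separating the time scales

For $0\le s\le2K$, *stage $s$* consists of $T_s=\lceil m^{2s+1}/\theta\rceil$ aggregation steps. We write $F\approx F'$ if $\|F-F'\|=O(m^{-1/4})$. All implied constants are absolute.

**Lemma 11 (Diffusion on a cycle).** Let a cycle of length $n'\ge m^{s+1}$ be split into arcs of length $\ell$. Let $R$ be the walk that moves to each neighbor with probability $\theta$ and otherwise stays put. Let $F$ be a vector-valued function with $|F|\le1$.

1. If $\ell\ge m^{s+1}$ and $F$ is constant on arcs, then $R^{T_s}F\approx F$.
2. If $\ell\le m^s$ and values of $F$ on different arcs are orthogonal, then $R^{T_s}F\approx0$.

*Proof.* (1) The displacement $Y$ of the walk satisfies $\mathbb EY^2=2\theta T_s\le4m^{2s+1}$. From a uniform start, the walk ends in a different arc with probability at most $\mathbb E|Y|/\ell\le2m^{-1/2}$. Jensen's inequality gives $\|R^{T_s}F-F\|^2\le8m^{-1/2}$.

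(2) The eigenvalues of $R$ are $1-4\theta\sin^2(\pi j/n')$. Since $\theta\le\frac12$, their squares are at most $1-2\theta\sin^2(2\pi j/n')$. By Fourier inversion, every entry of $R^{T_s}$ is at most
$$\frac1{n'}\sum_je^{-\theta T_s\sin^2(2\pi j/n')}=O\Big(\frac1{n'}+\frac1{\sqrt{\theta T_s}}\Big)=O(m^{-s-1/2}).$$
By orthogonality, $|R^{T_s}F(z)|^2$ is at most the probability that two independent walks from $z$ end in the same arc. This is $O(\ell m^{-s-1/2})=O(m^{-1/2})$. ∎

On a cycle of $G$, the function $\alpha_k$ is constant, and $\beta_k$ is constant on arcs of length $m^{2k-1}$. The vector $\beta_k-\frac12\alpha_k$ is obtained from $\alpha_k$ by replacing the factor at the block containing $i$ with a vector orthogonal to that factor. Its values on different arcs are therefore orthogonal. The same holds on $\widehat G$, with $\alpha_k,\beta_k$ exchanged and arcs of length $m^{2k}$. For $1\le k\le K$, Lemma 11 now gives
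$$\begin{aligned}P\alpha_k&=\alpha_k,&P^{T_s}\beta_k&\approx\beta_k\quad(s\le2k-2),&P^{T_{2k-1}}\xi_k&\approx\tfrac12\alpha_k,\\\widehat P\beta_k&=\beta_k,&\widehat P^{T_s}\alpha_k&\approx\alpha_k\quad(s\le2k-1),&\widehat P^{T_{2k}}\xi_k&\approx-\tfrac12\beta_k.\end{aligned}\tag{2}$$
The first two columns also hold for $k=K+1$ and all $s\le2K$. Using arcs of length $1$ or $m$, we obtain in the same way
$$P\sigma=\sigma,\qquad\widehat P^{T_0}\sigma\approx0,\qquad P^{T_0}\tau\approx0,\qquad\widehat P^{T_0}\tau\approx\tau.\tag{3}$$

### B.4 Proof of the lower bound in Theorem 3

Put $p_k=(k+50)^2$ and $c_k=\frac83(k+100)$. The input is
$$X=\sqrt{p_1}\,\sigma\oplus\sqrt{p_1}\,\tau\oplus\bigoplus_{k=1}^K\sqrt{c_k}\,\xi_k,\qquad\|X\|^2=\tfrac43K^2+O(K).$$
The network runs stages $0,\dots,2K$. Its contractions are identities except in the last layer of each stage. We first describe an ideal trajectory, in which (2) and (3) are treated as equalities, and then bound the error.

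The ideal trajectory passes through the states
$$\Sigma_k=\bigoplus_{j<k}\Big[\tfrac{\sqrt{c_j}}2\alpha_j;-\tfrac{\sqrt{c_j}}2\beta_j\Big]\oplus\bigoplus_{j=k}^K\big[\sqrt{c_j}\,\xi_j;\sqrt{c_j}\,\xi_j\big]\oplus\big[\sqrt{p_k}\,\alpha_k;0\big]\oplus\big[0;\sqrt{p_k}\,\omega_k\big].$$

**Initialization.** Stage $0$ preserves every $\xi_j$. It turns the first two summands of $[X;X]$ into $[\sqrt{p_1}\sigma;0]\oplus[0;\sqrt{p_1}\tau]$. Lemmas 9 and 10 then give a contraction to $\Sigma_1$.

**From $\Sigma_k$ to $\Sigma_{k+1}$.** By (2), stages $2k-1$ and $2k$ preserve the summands with $j\ne k$, so we omit them. Drop the index $k$, and mark level $k+1$ by a superscript $+$. Put
$$g=c^2/p,\qquad p'=p+\tfrac34c-\tfrac14g,\qquad p''=p+\tfrac34c-3g .$$
Since $g\le256/9<29$, we have $4g\le c$ and $p'\ge p''\ge p+2k+113\ge p_{k+1}$. Consider the states
$$\begin{aligned}
A_0&=[\sqrt c\,\xi;\sqrt c\,\xi]\oplus[\sqrt p\,\alpha;0]\oplus[0;\sqrt p\,\omega],\\
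A_1&=\big[2\sqrt g\,\xi;\tfrac{\sqrt p}2\xi\big]\oplus\big[\sqrt{p+c-4g}\,\alpha;0\big]\oplus\big[0;\tfrac{\sqrt p}2(\alpha+\beta)\oplus\sqrt c\,\xi\big],\\
A_3&=\big[\sqrt p\,\alpha;\tfrac{\sqrt g}2\xi\big]\oplus\big[\sqrt{c-3g}\,\alpha;0\big]\oplus\big[0;\tfrac{\sqrt c}2\beta\oplus\sqrt{p'}\,\omega^+\big],\\
A_5&=\big[\tfrac{\sqrt c}2\alpha;-\tfrac{\sqrt c}2\beta\big]\oplus\big[\sqrt{p''}\,\alpha^+;0\big]\oplus\big[0;\tfrac{\sqrt g}4\beta\oplus\sqrt{p'}\,\omega^+\big].
\end{aligned}$$
Stage $2k-1$ changes only the first summand of $A_1$, which becomes $[\sqrt g\,\alpha;\frac{\sqrt p}2\xi]$. Call the result $A_2$. Stage $2k$ changes only the first summand of $A_3$, which becomes $[\sqrt p\,\alpha;-\frac{\sqrt g}4\beta]$. Call the result $A_4$. Using $\sqrt{gp}=c$ and the identity of Lemma 10, the kernels are as follows.

| State | $\kappa_U$ | $\kappa_V$ | $\kappa(U,V)$ |
|---|---|---|---|
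| $A_0$ | $c\kappa_\xi+p\kappa_\alpha$ | $c\kappa_\xi+p\kappa_\omega$ | $c\kappa_\xi$ |
| $A_1$ | $4g\kappa_\xi+(p+c-4g)\kappa_\alpha$ | $c\kappa_\xi+p\kappa_\omega$ | $c\kappa_\xi$ |
| $A_2$ | $(p+c-3g)\kappa_\alpha$ | $c\kappa_\xi+p\kappa_\omega$ | $\frac c2\kappa(\alpha,\xi)$ |
| $A_3$ | $(p+c-3g)\kappa_\alpha$ | $\frac g4\kappa_\xi+\frac c4\kappa_\beta+p'\kappa_{\omega^+}$ | $\frac c2\kappa(\alpha,\xi)$ |
| $A_4$ | $(p+c-3g)\kappa_\alpha$ | $(\frac c4+\frac g{16})\kappa_\beta+p'\kappa_{\omega^+}$ | $-\frac c4\kappa(\alpha,\beta)$ |
| $A_5$ | $\frac c4\kappa_\alpha+p''\kappa_{\alpha^+}$ | $(\frac c4+\frac g{16})\kappa_\beta+p'\kappa_{\omega^+}$ | $-\frac c4\kappa(\alpha,\beta)$ |

Each of the transitions $A_0\to A_1$, $A_2\to A_3$ and $A_4\to A_5$ preserves $\kappa(U,V)$. In the other two columns, by Lemma 10, it only moves weight from one kernel with unit diagonal to a larger one. Lemma 9, applied to the full states, realizes each transition by a contraction.

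Finally, a linear contraction deletes the component $\frac{\sqrt g}4\beta$ of $A_5$ and lowers $p'$ and $p''$ to $p_{k+1}$. This gives $\Sigma_{k+1}$. Consecutive contractions are composed within one layer.

**The final state.** In $\Sigma_{K+1}$, replace $\alpha_{K+1}$ and $\omega_{K+1}$ by the constant function $1$, as Lemma 9 permits. The resulting state $[U;V]$ satisfies $PU=U$ and $\widehat PV=V$, so any number of further identity layers preserves it. Since $|\alpha_k+\beta_k|^2=3$,
$$\|U-V\|^2=\tfrac34\sum_{k=1}^Kc_k+2p_{K+1}\ge3K^2 .$$

**Errors and depth.** In each ideal state, the squared coefficients of the direct summands add up to $O(K^2)$. By (2) and (3), a stage applied to its ideal input therefore misses its ideal output by $O(Km^{-1/4})=O(1/K)$. Aggregations and contractions do not enlarge earlier errors. After $2K+1$ stages and any further identity layers, the true outputs are within $O(1)$ of $U$ and $V$.

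The stages use at most $4m^{4K+1}/\theta$ layers, and $\theta L\ge x/8$. Hence, whenever $x\ge32K^{32K+8}$,
$$D_L(\delta)\ge\frac{\sqrt3\,K-O(1)}{\frac2{\sqrt3}K+O(1)}\ge\frac32-O(1/K).$$
For large $x$, the largest such $K$ is of order $\ln x/\ln\ln x$. This proves the lower bound. ∎

### B.5 Proof of the limits in Theorem 2

*Part 1.* We have $D_L\ge D_L(4)$, and $4L/q\to\infty$. Theorem 3 and the upper bounds give $D_L\to3/2$.

*Part 2.* Keep the same graphs, and let $\chi_k(z)$ be the one-hot encoding of $\pi_k(b)$. Then $\kappa_{\chi_k}\le\kappa_{\chi_{k+1}}\le1$ and $\widehat P\chi_k=\chi_k$. On a cycle of $G$, the function $\chi_k$ is constant on $k$-blocks and takes orthogonal values on different ones. Lemma 11 gives $P^{T_{2k-1}}\chi_k\approx0$ and $P^{T_{2k-1}}\chi_j\approx\chi_j$ for $j>k$.

Take the nonnegative input $X=\bigoplus_{k=1}^K\chi_k$, and run only the odd stages. Put $y_k=\sum_{j\le k}(1-1/j)$. We claim that the ideal state after stage $2k-1$ can be taken to be
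$$[\sqrt{y_k}\,1;0]\oplus[0;\sqrt k\,\chi_k]\oplus\bigoplus_{j>k}[\chi_j;\chi_j].$$
This is immediate for $k=1$. Given the state for $k-1$, Lemma 9 replaces its first two summands and $[\chi_k;\chi_k]$ by
$$[\sqrt{y_k}\,1;0]\oplus[\chi_k/\sqrt k;\sqrt k\,\chi_k].$$
Stage $2k-1$ then removes $\chi_k/\sqrt k$, which proves the claim.

The final state is invariant under further identity layers. Its squared drift is $y_K+K=2K-O(\ln K)$, while $\|X\|^2=K$. The total error is $O(K^{3/2}m^{-1/4})=o(1)$. Letting first $L$ and then $K$ tend to infinity gives the limit $\sqrt2$.

*Part 3.* Let $S$ be a clique on $d+1$ vertices, let $\widehat S=0$, and take constant features and identity MLPs. Then $D=1-((1+\epsilon)/q)^L$, which tends to $1$. ∎
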